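\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\sc Restless Linear Bandits and\\ Grothendieck's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of restless linear bandits is studied with respect to the optimal policy, which knows the law of the stationary sequence of parameters. A lower bound on this regret was left open by Khaleghi (2024). The minimax regret per round is shown to converge to the worst-case advantage of the optimal policy over the best fixed action, even for $1$-dependent Markov chains. On the Euclidean unit ball the limit is $\min\{2\varphi_1,1\}$. The $\varphi$-mixing coefficient can, however, be replaced by the strong mixing coefficient $\alpha_1$. The limit is then at most $4K_G(d)\alpha_1$, where $K_G(d)$ is Grothendieck's constant of order $d$, and this constant is optimal in every dimension. For any other norm ball, the optimal constant has the order of the Banach--Mazur distance to the Euclidean ball. This order persists when the parameters take values in a fixed finite set and the feedback is one noisy bit. Finally, a bandit with binary pay-offs and arbitrarily small $\alpha_1$ is constructed in which every arm almost always loses, while the optimal policy almost always wins.
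\end{abstract}

\section{\sc Introduction}
When the pay-offs of a bandit are dependent over time, a player can use what it has just seen to predict what comes next. In the \emph{restless linear bandit} of Khaleghi \cite{K24}, an action $X_t$ earns $\ip{\theta_t}{X_t}$, where $(\theta_t,~t\in\N)$ is an unknown stationary sequence in $\R^d$. There are two natural benchmarks over $n$ rounds: the value $\nu_n$ of the best policy that knows the law of the sequence, and the value $\widetilde\nu_n$ of the best fixed action. For actions and parameters in the Euclidean unit ball, \cite[Proposition~1]{K24} gives
\begin{equation}\label{eq:source}
\nu_n-\widetilde\nu_n\le 2n\varphi_1,
\end{equation}
where $\varphi_1$ is the first $\varphi$-mixing coefficient. This extends a bound of \cite{GK19} for finitely many arms. The algorithms of both papers aim at $\widetilde\nu_n$ and give up the difference, and \cite{K24} asks for a lower bound on the regret with respect to $\nu_n$.

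In this paper, we determine how far this approach can be improved. One might hope to learn the dependence and recover part of the difference. Theorem~\ref{thm:minimax} shows that in the worst case no part of it can be recovered. One might also hope to replace $\varphi_1$ by a weaker measure of dependence, such as the strong mixing coefficient $\alpha_1$. This is possible, and Theorem~\ref{thm:euclid} identifies the exact price. If $\Reg_\alpha(n,\eps)$ is the minimax regret with respect to $\nu_n$ over processes with $\alpha_1\le\eps$, then
\[
\lim_{\eps\to0}\ \lim_{n\to\infty}\ \frac{\Reg_\alpha(n,\eps)}{4n\eps}=K_G(d),
\]
Grothendieck's constant of order $d$. Unlike \eqref{eq:source}, which holds for every norm, this result depends on the shape of the action set. By Theorem~\ref{thm:norms}, the best constant stays bounded over a family of norm balls if and only if they are uniformly close to ellipsoids. On the $\ell_p$ ball the regret per round has order $\eps\min\{d,\eps^{-2}\}^{|1/2-1/p|}$, and with $d$ arms it has order $\min\{\eps\sqrt d,1\}$.

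The processes used in these lower bounds inform the optimal policy through the fine digits of its pay-offs, so one may ask whether the effect is due to exact observations. We show that it is not. In Theorem~\ref{thm:noise}, the parameters take values in a fixed finite set and the optimal policy sees one noisy bit per round. For small $\eps$, the regret per round is nevertheless within a factor of about $1.78$ of its noiseless value. Theorem~\ref{thm:binary} shows that with binary pay-offs and sufficiently many arms, a small $\alpha_1$ places no restriction at all on the advantage of the optimal policy.

For independent finite-state Markov arms, regret of order $\sqrt n$, up to logarithms, is attainable with respect to the optimal policy, and a lower bound that grows with the number of states is known \cite{ORAM14}. That bound does not control the mixing coefficients. The lower bounds of \cite{ZBC19} for slowly mixing arms, the analysis of linear bandits with mixing noise in \cite{ACFN25}, and the minimax rates for iid parameters in \cite{EPM26} all concern benchmarks defined by mean pay-offs. We know of no earlier regret lower bound with respect to $\nu_n$ in terms of a mixing coefficient.

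Several of our tools are classical. The use of Grothendieck's inequality to bound covariances of Hilbert-valued variables under strong mixing is due to Dehling and Philipp \cite{DP82}; see \cite{AN06} for the corresponding statement on cut norms. Our upper bounds combine this idea with the adversarial algorithms of \cite{BCK12}. Theorem~\ref{thm:norms} uses a criterion of \cite{LP68} and standard interpolation, and the quantity it estimates is closely related to the modulus studied in \cite{P10}. The random code in Theorem~\ref{thm:noise} is in the spirit of Wyner's soft covering \cite{W75}. Our contribution is the construction of stationary processes for which these covariance inequalities become regret lower bounds. In each case the dependence must be usable through bandit feedback, and must remain small between the entire past and the entire future.

\section{\sc Preliminaries and Problem Formulation}\label{sec:pre}
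The action space $\A\subset\R^d$ is either the closed unit ball of a norm, or the set $\{e_1,\dots,e_d\}$ of $d$ \emph{arms}. Let
\[
\Theta:=\{\theta\in\R^d:|\ip{\theta}{x}|\le1\text{ for all }x\in\A\},\qquad h(\theta):=\max_{x\in\A}\ip{\theta}{x}.
\]
Up to scaling, the setting of \cite{K24} is that in which $\A=\Theta$ is the Euclidean unit ball. Let $(\theta_t,~t\in\N)$ be a stationary $\Theta$-valued process with mean $\theta^*$. A \emph{policy} chooses $X_t\in\A$ as a measurable function of its earlier pay-offs and of independent randomization. Define
\[
\nu_n:=\sup_{\text{policies}}\sum_{t=1}^n\E\ip{\theta_t}{X_t},\qquad \widetilde\nu_n:=n\,h(\theta^*).
\]
By conditioning on the randomization, the supremum may be restricted to deterministic policies, as in \cite{K24}.

For $\sigma$-algebras $\U$ and $\V$, let
\[
\varphi(\U,\V):=\sup|P(V\mid U)-P(V)|,\qquad \alpha(\U,\V):=\sup|P(U\cap V)-P(U)P(V)|,
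\]
where $U\in\U$ has positive probability and $V\in\V$. Let $\rho(\U,\V)$ be the supremum of the correlations between square-integrable $\U$- and $\V$-measurable variables. For $\kappa\in\{\varphi,\rho,\alpha\}$, put
\[
\kappa_m:=\sup_{j\in\N}\kappa\big(\sigma(\theta_t:t\le j),\sigma(\theta_t:t\ge j+m)\big).
\]
We use the following standard facts \cite{BRA07}. We have $2\alpha\le\varphi$ and $4\alpha\le\rho$. With $f$ measurable for $\U$ and $g$ for $\V$, we have $\norm{\E(g\mid\U)-\E g}_2\le\rho(\U,\V)\norm g_2$ and
\begin{equation}\label{eq:alpha}
4\alpha(\U,\V)=\sup_{|f|,|g|\le1}\Cov(f,g)=\sup_{|g|\le1}\norm{\E(g\mid\U)-\E g}_1 .
\end{equation}
If the pairs $(I_k,J_k)$ are independent of each other, then \cite{Wit75}
\begin{equation}\label{eq:tensor}
\rho\big((I_k)_k,(J_k)_k\big)=\max_k\rho(I_k,J_k).
\end{equation}
If $(I,J)$, $W$ and $W'$ are independent, then integrating out $W$ and $W'$ gives
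\begin{equation}\label{eq:extra}
\kappa\big((I,W),(J,W')\big)=\kappa(I,J).
\end{equation}

For a real matrix $a$, write $\norm a_{\infty\to1}:=\max\{\sum_{i,j}a_{ij}f_ig_j:|f_i|,|g_j|\le1\}$. Grothendieck's constant $K_G(d)$ is the least number such that
\begin{equation}\label{eq:groth}
\sum_{i,j}a_{ij}\ip{y_j}{x_i}\le K_G(d)\norm a_{\infty\to1}
\end{equation}
for all finite matrices $a$ and all $x_i,y_j$ in the Euclidean unit ball of $\R^d$. Grothendieck's inequality states that $K_G:=\sup_dK_G(d)$ is finite. Krivine \cite{K79} proved that $K_G(2)=\sqrt2$ and $K_G<1.79$, and it was recently shown that $1.773\le K_G\le1.7799$ \cite{HJM26}.

Our object of study is the minimax regret
\[
\Reg_\kappa(n,\eps):=\inf_{\text{policies}}\ \sup_{\kappa_1\le\eps}\Big(\nu_n-\sum_{t=1}^n\E\ip{\theta_t}{X_t}\Big),
\]
where the supremum is over stationary $\Theta$-valued processes. We call the policy in the infimum the \emph{learner}. As usual, the worst process may depend on $n$. A learner has \emph{full information} if it observes all of $\theta_t$ after round $t$.

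\section{\sc Main Results}
We first reduce the problem to one about two random variables. A \emph{one-step model} consists of finitely-valued random variables $(I,J)$, together with points $x_i\in\A$ and $y_j\in\Theta$ indexed by their values. Its \emph{advantage} is
\[
\Delta:=\E\ip{y_J}{x_I}-h(\E y_J).
\]
Let $G_\kappa(\eps)$ be the supremum of $\Delta$ over one-step models with $\kappa(I,J)\le\eps$.

\begin{theorem}\label{thm:minimax}
For $\kappa\in\{\varphi,\rho,\alpha\}$, $\eps\ge0$ and $n\ge2$,
\[
\sup_{\kappa_1\le\eps}(\nu_n-\widetilde\nu_n)=(n-1)G_\kappa(\eps)\le\Reg_\kappa(n,\eps)\le(n-1)G_\kappa(\eps)+b_n,
\]
where $b_n=3\sqrt{dn\log n}$ for the Euclidean ball and $b_n=O(d\sqrt{n\log n})$ in general. The lower bounds hold even if the process is restricted to be a finite-state Markov chain with $\varphi_m=0$ for all $m\ge2$, and the learner has full information.
\end{theorem}
\begin{proof}
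Fix a process with $\kappa_1\le\eps$ and a deterministic policy. Round $1$ earns at most $h(\theta^*)$ in expectation. For $t\ge2$, the action $X_t$ is a function of $\theta_1,\dots,\theta_{t-1}$. Rounding $X_t$ and $\theta_t$ to finite nets of $\A$ and $\Theta$ therefore gives a one-step model with $\kappa(I,J)\le\eps$. Letting the mesh tend to $0$ yields $\E\ip{\theta_t}{X_t}\le h(\theta^*)+G_\kappa(\eps)$. Hence $\nu_n-\widetilde\nu_n\le(n-1)G_\kappa(\eps)$.

By \cite[Section~3 and Theorem~6]{BCK12}, there is a randomized policy whose expected pay-off, on every fixed sequence in $\Theta^n$, is at least that of any fixed action minus $b_n$. Conditioning on the process shows that this policy earns at least $\widetilde\nu_n-b_n$. This proves the upper bounds.

For the lower bounds, fix a one-step model with $\kappa(I,J)\le\eps$. By moving its points slightly, which changes $\Delta$ arbitrarily little, we may assume that the $x_i$ are nonzero and the $y_j$ are distinct. Let $\bar y:=\E y_J$, and choose a nonzero $x^*\in\A$ with $\ip{\bar y}{x^*}=h(\bar y)$. Fix $\eta\in(0,1)$ and $M\in\N$. Take three independent families of random variables: iid copies $(I_t,J_{t+1})$, $t\ge0$, of $(I,J)$; iid uniform variables $N_t\in\{1,\dots,M\}$; and a table of iid uniform points $z(i,u)\in\Theta$, $1\le u\le M$. Each value of the table defines a stationary process
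\begin{equation}\label{eq:chain}
\theta_t:=(1-\eta)\,y_{J_t}+\eta\,z(I_t,N_t).
\end{equation}
For a fixed table, $(\theta_1,\dots,\theta_t)$ and $(\theta_{t+1},\theta_{t+2},\dots)$ are linked only through the pair $(I_t,J_{t+1})$. Thus \eqref{eq:extra} gives $\kappa_1\le\eps$. Moreover $(\theta_{t+2},\theta_{t+3},\dots)$ does not involve this pair, so $\varphi_m=0$ for $m\ge2$.

Let $x$ be $x^*$ or one of the $x_i$. Since $x\ne0$, the variables $\ip{z(i,u)}{x}$ are independent and have densities. Therefore, for almost every table,
\[
\ip{(1-\eta)y_j+\eta z(i,u)}{x}\ne\ip{(1-\eta)y_{j'}+\eta z(i',u')}{x}\quad\text{whenever }(i,u)\ne(i',u').
\]
For such a table, $\theta_t$ determines $(J_t,I_t,N_t)$, so the process is a Markov chain. Also, the pay-off of each of these actions reveals $I_t$. Hence $X_1=x^*$, $X_t=x_{I_{t-1}}$ is a valid policy, and
\begin{equation}\label{eq:oracle}
\nu_n\ge nh(\bar y)+(n-1)\Delta-2\eta n,\qquad\widetilde\nu_n\le nh(\bar y)+2\eta n.
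\end{equation}

Now fix a learner with full information and average over the table. The variables $N_1,\dots,N_n$ are distinct except with probability at most $n^2/(2M)$. Conditionally on their being distinct, the points $z(I_t,N_t)$ are iid uniform on the symmetric set $\Theta$, and are independent of the iid variables $J_1,\dots,J_n$. So $\theta_1,\dots,\theta_n$ are then iid with mean $(1-\eta)\bar y$. The learner's average pay-off is consequently at most $nh(\bar y)+\eta n+n^3/M$. By \eqref{eq:oracle}, its regret on some table of the above kind is at least
\[
(n-1)\Delta-3\eta n-n^3/M.
\]
Letting $\eta\to0$ and $M\to\infty$ here and in \eqref{eq:oracle}, and taking the supremum over models, completes the proof.
\end{proof}

In particular $\Reg_\kappa(n,\eps)/n\to G_\kappa(\eps)$. To evaluate this limit, we turn matrices into one-step models.

\begin{proposition}\label{prop:matrix}
Let $\A$ be a norm ball, $x_i\in\A$ and $y_j\in\Theta$. Let $\mu,\mu'$ be positive probability vectors and let $a$ be a matrix with $|a_{ij}|\le\mu_i\mu'_j$. For signs $\sigma,\sigma'\in\{-1,1\}$, set
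\[
P\big(I=(i,\sigma),\,J=(j,\sigma')\big):=\tfrac14(\mu_i\mu'_j+\sigma\sigma'a_{ij}),
\]
and attach the points $\sigma x_i$ and $\sigma'y_j$ to these values. This model satisfies $\E y_J=0$ and
\[
\Delta=\sum_{i,j}a_{ij}\ip{y_j}{x_i},\qquad4\alpha(I,J)\le\norm a_{\infty\to1},\qquad\rho(I,J)\le\Big\|\Big(a_{ij}\big/\sqrt{\mu_i\mu'_j}\Big)_{i,j}\Big\|_{\rm op}.
\]
\end{proposition}
\begin{proof}
The marginal probabilities are $\mu_i/2$ and $\mu'_j/2$, so $\E y_J=0$. For functions $f$ of $I$ and $g$ of $J$, put $f_i:=(f(i,1)-f(i,-1))/2$ and define $g_j$ likewise. Then $\Cov(f,g)=\sum_{i,j}a_{ij}f_ig_j$. Applied to coordinates, this gives the formula for $\Delta$, and with \eqref{eq:alpha} it gives the bound on $\alpha$. The bound on $\rho$ follows from $\sum_i\mu_if_i^2\le\Var f$ and $\sum_j\mu'_jg_j^2\le\Var g$.
\end{proof}

\begin{theorem}\label{thm:euclid}
Let $\A$ be the Euclidean unit ball of $\R^d$. Then $G_\varphi(\eps)=\min\{2\eps,1\}$, and
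\[
G_\alpha(\eps)\le4K_G(d)\,\eps\quad\text{for all }\eps\ge0,\qquad\lim_{\eps\to0}\frac{G_\alpha(\eps)}{\eps}=4K_G(d).
\]
If $d=2$, then $G_\alpha(\eps)=4\sqrt2\,\eps$ for all $\eps\le1/8$.
\end{theorem}
\begin{proof}
Every one-step model has $\Delta\le1$ and $\Delta\le\E\norm{\E(y_J\mid I)-\E y_J}_2\le2\varphi(I,J)$. Conversely, apply Proposition~\ref{prop:matrix} to the $1\times1$ matrix $a=\min\{2\eps,1\}$ with $x_1=y_1=e_1$. This gives $\Delta=a$ and $\varphi(I,J)=a/2$.

Given a one-step model, let $a_{ij}:=P(I=i,J=j)-P(I=i)P(J=j)$. By \eqref{eq:alpha}, $\norm a_{\infty\to1}=4\alpha(I,J)$. Since $h(\E y_J)\ge\ip{\E y_J}{\E x_I}$, we have, for any action space,
\begin{equation}\label{eq:cov}
\Delta\le\sum_{k=1}^d\Cov(x_{I,k},y_{J,k})=\sum_{i,j}a_{ij}\ip{y_j}{x_i}.
\end{equation}
The upper bound on $G_\alpha$ now follows from \eqref{eq:groth}.

Given $K<K_G(d)$, choose a matrix $a$ with $\norm a_{\infty\to1}=1$ and points with $\sum_{i,j}a_{ij}\ip{y_j}{x_i}\ge K$. For all sufficiently small $\eps$, Proposition~\ref{prop:matrix} applies to $4\eps a$ with uniform $\mu,\mu'$, and gives $G_\alpha(\eps)\ge4K\eps$. For $d=2$, take $a=\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, $x_i=e_i$ and $y_1,y_2=(e_1\pm e_2)/\sqrt2$. Then $K=\sqrt2$, and the proposition applies whenever $\eps\le1/8$.
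\end{proof}

The chains \eqref{eq:chain} belong to the class $\varphi_m\le ae^{-\gamma m}$ considered in \cite{K24} as soon as $\varphi_1\le ae^{-\gamma}$. The minimax regret with respect to $\nu_n$ over that class is therefore at least
\[
(n-1)\min\{2ae^{-\gamma},1\},
\]
and exceeds this by at most $3\sqrt{dn\log n}$. This answers the question of \cite{K24}. We also obtain $\nu_n-\widetilde\nu_n\le4K_Gn\alpha_1$, where $4K_G\in[7.09,7.12]$ is the best constant valid in all dimensions. This bound can be arbitrarily smaller than \eqref{eq:source}. For instance, let $H$ be a Hadamard matrix of order $k$, and apply Proposition~\ref{prop:matrix} to $H/k^2$ with uniform weights. The resulting chain \eqref{eq:chain} has $\varphi_1=1/2$ and $4\alpha_1\le k^{-1/2}$.

We turn to other action spaces. For a norm ball $\A$, let $D=D(\A)$ be its Banach--Mazur distance to the Euclidean ball. This is the least $D$ such that $\mathcal E\subseteq\A\subseteq D\mathcal E$ for some centred ellipsoid $\mathcal E$.

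\begin{theorem}\label{thm:norms}
\begin{enumerate}
\item[(i)] For every norm ball, $G_\rho(\eps)\le D\eps$ and $G_\alpha(\eps)\le4K_GD\eps$. Moreover,
\[
\lim_{\eps\to0}G_\rho(\eps)/\eps=D,\qquad\liminf_{\eps\to0}G_\alpha(\eps)/\eps\ge4D.
\]
\item[(ii)] Let $\A$ be the $\ell_p$ ball, $1\le p\le\infty$, and let $\tau:=|1/2-1/p|$. For all $d$ and $0<\eps\le1/4$,
\[
\frac1{\sqrt2}\le\frac{G_\alpha(\eps)}{4\eps\min\{d,(4\eps)^{-2}\}^{\tau}}\le2.
\]
\item[(iii)] For $d$ arms, $(1-1/d)\min\{4\eps\sqrt d,1\}\le G_\alpha(\eps)\le2\min\{4\eps\sqrt d,1\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) After a linear change of the actions and the dual change of the parameters, we may assume that $\norm x_2\le D$ on $\A$ and $\norm y_2\le1$ on $\Theta$. The bound on $G_\alpha$ follows from \eqref{eq:cov} and \eqref{eq:groth}. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\[
\Delta\le\rho(I,J)\sum_k\big(\Var x_{I,k}\,\Var y_{J,k}\big)^{1/2}\le D\rho(I,J).
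\]

For the lower bounds, let $\norm\cdot$ be the norm with unit ball $\A$. By a criterion of Lindenstrauss and Pe{\l}czy\'nski \cite{LP68} (see also \cite[Theorem~2.4]{P86}), $D$ is the supremum of
\[
D_0:=\Big(\sum_j\norm{z'_j}^2\Big)^{1/2},\qquad z'_j:=\sum_iO_{ij}z_i,
\]
over orthogonal matrices $O$ of all sizes and vectors $z_i$ with $\sum_i\norm{z_i}^2=1$. Fix such $O$ and $z_i$, and discard the indices for which $z_i=0$ or $z'_j=0$. Set
\[
\mu_i:=\norm{z_i}^2,\qquad x_i:=z_i/\norm{z_i},\qquad\mu'_j:=\norm{z'_j}^2/D_0^2,
\]
and choose $y_j\in\Theta$ with $\ip{y_j}{z'_j}=\norm{z'_j}$. Let $C_0:=\max_{i,j}(\mu_i\mu'_j)^{-1/2}$. For $0<\varrho\le1/C_0$, Proposition~\ref{prop:matrix} applies to $a_{ij}:=\varrho\sqrt{\mu_i\mu'_j}\,O_{ij}$. The resulting model has $\Delta=\varrho\sum_j\sqrt{\mu'_j}\,\norm{z'_j}$. Writing $f$ for the density of $(I,J)$ with respect to the product of its marginals, we obtain
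\begin{equation}\label{eq:model}
\E y_J=0,\qquad\Delta=D_0\varrho,\qquad\rho(I,J)\le\varrho,\qquad|f-1|\le C_0\varrho.
\end{equation}
Both lower bounds follow, since $4\alpha\le\rho$ and $D_0$ can be taken arbitrarily close to $D$.

(ii) Let $q\ge2$ be the larger of $p$ and its conjugate exponent, and let $q'$ be the smaller, so that $\tau=1/2-1/q$. Let $k$ be the largest power of two not exceeding $\min\{d,(4\eps)^{-2}\}$, and let $H$ be a symmetric Hadamard matrix of order $k$. Apply Proposition~\ref{prop:matrix} with uniform weights and $a=4\eps k^{-3/2}H$. As points, use $e_1,\dots,e_k$ in the $\ell_{q'}$ ball and the rows of $k^{-1/q}H$ in the $\ell_q$ ball. Then $4\alpha\le\rho\le4\eps$ and $\Delta=4\eps k^\tau$, which proves the lower bound.

Since $D\le d^\tau$, part (i) gives $G_\alpha(\eps)\le8\eps d^\tau$. It remains to prove $G_\alpha(\eps)\le2(4\eps)^{2/q}$, which is trivial for $q=\infty$. For $q<\infty$, take a model with $\alpha(I,J)\le\eps$. Denote $x_I$ and $y_J$, in a suitable order, by $\xi$ and $\zeta$, so that $\norm\xi_{q'}\le1$ and $\norm\zeta_q\le1$. The function
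\[
F(z):=\sum_{k=1}^d\Cov\big(\sgn(\xi_k)|\xi_k|^{q'(1-z/2)},\ \sgn(\zeta_k)|\zeta_k|^{qz/2}\big),
\]
with $\Cov$ extended bilinearly and zero coordinates left at zero, is analytic and bounded on $0\le\operatorname{Re}z\le1$. For $\operatorname{Re}z=0$, the two vectors lie in the unit balls of $\ell_1$ and $\ell_\infty$, so $|F(z)|\le2$. For $\operatorname{Re}z=1$, both lie in the Euclidean unit ball of $\mathbb C^d$. Multiplying by a phase, taking real parts and applying \eqref{eq:groth} in $\R^{2d}$ gives $|F(z)|\le4K_G\eps\le8\eps$. By \eqref{eq:cov} and the three-lines theorem,
\[
\Delta\le F(2/q)\le2^{1-2/q}(8\eps)^{2/q}=2(4\eps)^{2/q}.
\]

(iii) The upper bound follows from $\Delta\le2$, \eqref{eq:cov} and \eqref{eq:groth}, since $\norm y_2\le\sqrt d$ on $\Theta=[-1,1]^d$. For the lower bound, put $b:=\min\{4\eps\sqrt d,1\}$. Let $I$ be uniform on $\{1,\dots,d\}$, with $x_i=e_i$. Given $I=i$, let $J=y_J$ equal $y\in\{-1,1\}^d$ with probability $2^{-d}(1+by_i)$. Then $\Delta=b(1-1/d)$. If $|g|\le1$, then $\E(g(J)\mid I=i)$ equals a constant plus $b\hat g_i$, where $\hat g_i:=2^{-d}\sum_yg(y)y_i$. Bessel's inequality gives $\sum_i\hat g_i^2\le1$, so $4\alpha(I,J)\le b/\sqrt d\le4\eps$ by \eqref{eq:alpha}.
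\end{proof}

The policy in the proof of Theorem~\ref{thm:minimax} reads $I_t$ from a small perturbation of its pay-off. We now remove this possibility. Fix $\lambda\in(0,1]$. In the \emph{noisy game}, every policy, including those in the definition of $\nu_n$, observes only a sign $Y_t\in\{-1,1\}$. This sign is drawn with fresh randomness and has mean $\lambda\ip{\theta_t}{X_t}$. The pay-offs are unchanged. Denote the minimax regret of this game by $\Reg^\lambda_\alpha(n,\eps)$.

Information now reaches the player slowly. Adding redundancy would protect it against the noise, but redundancy makes the past and the future strongly dependent. We therefore send a message only during a small fraction of the time, and let each message govern many later rounds.

Fix $x^\circ\in\A$ and $y^\circ\in\Theta$ with $\ip{y^\circ}{x^\circ}=1$, a number $r\in(0,1)$, integers $\ell<L$ and $M$, and a table of signs $w_k(s)$, $1\le k\le\ell$, $1\le s\le M$. An \emph{episodic process} is generated as follows. Each $t\in\mathbb Z$ is independently a \emph{reset} with probability $r$. At each reset, independently of everything else, we draw a uniform \emph{seed} $s\in\{1,\dots,M\}$ and then an infinite sequence in $\Theta$ from a law depending on $s$. The process follows this sequence until the next reset. The first $\ell$ terms, called the \emph{header}, are $w_1(s)y^\circ,\dots,w_\ell(s)y^\circ$. The remaining terms, called the \emph{body}, have a law that does not depend on $w$.

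Let $S_t$ be the current seed and $A_t\ge1$ the current position in the sequence. These are independent, $S_t$ is uniform, and
\begin{equation}\label{eq:age}
P(A_t\le\ell)\le r\ell,\qquad P(A_t>L)\le e^{-rL}.
\end{equation}
The process is stationary. Since a reset erases the past, $\varphi_m\le(1-r)^m$. To bound $\alpha_1$, we use \eqref{eq:alpha} and the following elementary observation: if $\E(g\mid\U)=c_0+W+W'$ with $c_0$ constant, then
\begin{equation}\label{eq:split}
\norm{\E(g\mid\U)-\E g}_1\le\norm W_2+2\norm{W'}_1.
\end{equation}
The next proposition shows that a player who knows $w$ can keep track of the episodes.

\begin{proposition}\label{prop:track}
In the noisy game, suppose that each round is independently a \emph{probe} with probability $\eta$, and that $x^\circ$ is played at every probe. For $t\ge L$ there is an estimate $(\widehat A_t,\widehat S_t)$, with $\ell<\widehat A_t\le L$, that depends only on $w$ and on the earlier probes, and has the following property. If $w$ consists of independent uniform signs, then
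\[
P\big(\ell<A_t\le L,\ (\widehat A_t,\widehat S_t)\ne(A_t,S_t)\big)\le LM\exp(-\eta^2\lambda^2\ell/8).
\]
\end{proposition}
\begin{proof}
Let $Z_u:=Y_u$ if round $u$ is a probe, and $Z_u:=0$ otherwise. Then $Z_u$ is a function of $\theta_u$ and of fresh randomness. Call a pair $(a,s)$ with $\ell<a\le L$ \emph{plausible} if
\begin{equation}\label{eq:test}
\sum_{k=1}^\ell w_k(s)Z_{t-a+k}\ge\eta\lambda\ell/2.
\end{equation}
The estimate is a plausible pair with the smallest $a$, or $(L,1)$ if there is none.

Condition on the resets, seeds and bodies, and suppose that $\ell<A_t\le L$. For the true pair, the terms in \eqref{eq:test} are independent, lie in $[-1,1]$ and have mean $\eta\lambda$. By Hoeffding's inequality, this pair fails to be plausible with probability at most $\exp(-\eta^2\lambda^2\ell/8)$.

Consider any other pair $(a,s)$ with $a\le A_t$. The rounds in \eqref{eq:test} lie in the current episode, and $Z_{t-a+k}$ depends on $w$ at most through $w_{k+A_t-a}(S_t)$. Since $s\ne S_t$ or $a<A_t$, the sign $w_k(s)$ is independent of the collection formed by $Z_{t-a+k}$ and all terms of index greater than $k$. Read in decreasing order of $k$, the terms are therefore martingale differences in $[-1,1]$. By Azuma's inequality, $(a,s)$ is plausible with probability at most $\exp(-\eta^2\lambda^2\ell/8)$. A union bound completes the proof.
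\end{proof}

\begin{theorem}\label{thm:noise}
Let $\A$ be a norm ball, $\lambda\in(0,1]$ and $0<D'<D$. There are a finite set $\Theta_0\subset\Theta$ and $\eps_0>0$ such that, for all $0<\eps\le\eps_0$,
\[
4D'\eps\le\liminf_{n\to\infty}\frac{\Reg^\lambda_\alpha(n,\eps)}{n}\le\limsup_{n\to\infty}\frac{\Reg^\lambda_\alpha(n,\eps)}{n}\le4K_GD\eps.
\]
The lower bound holds even if the process is restricted to be $\varphi$-mixing with values in $\Theta_0$, and the learner has full information.
\end{theorem}
\begin{proof}
A policy can simulate the noise, so noise does not increase $\nu_n$. The Exp3 algorithm \cite{ACFS02} has expected regret $O(\sqrt{Nn\log N})$ against the best of $N$ actions with bounded rewards. Run on the signs $Y_t$ and a sufficiently fine net of $\A$, it earns at least $\widetilde\nu_n-o(n)$, uniformly over processes. The upper bound thus follows from Theorems~\ref{thm:minimax} and~\ref{thm:norms}.

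For the lower bound, take the models \eqref{eq:model} with $D_0>D'$, and fix $\eta\in(0,1/2)$ such that $(1-\eta)(1-2\eta)D_0>D'$. Let $\Theta_0$ consist of $\pm y^\circ$ and the possible values of $y_J$; these do not depend on $\varrho$. Put $\varrho:=4(1-\eta)\eps$ and $\delta:=C_0\varrho$, and set
\[
L:=\lfloor\sqrt n\rfloor,\qquad M:=\lceil e^{3\delta^2L}\rceil,\qquad\ell:=\Big\lceil\frac{32\delta^2L}{\eta^2\lambda^2}\Big\rceil,\qquad r:=\frac1{\eta L}.
\]
Below, $\eps$ is small and fixed, and $o(1)$ refers to $n\to\infty$. For large $n$ we have $\ell<L$, and
\[
r\ell\to\beta:=32\delta^2/(\eta^3\lambda^2)=O(\eps^2).
\]
Draw $w$ uniformly. Independently, draw a second table $c_k(s)$, $\ell<k\le L$, $1\le s\le M$, of iid copies of $I$. Given the tables and the seed $s$, the body has independent terms $y_{J_k}$, $k>\ell$. For $k\le L$, the index $J_k$ has the law of $J$ given $I=c_k(s)$. For $k>L$, it has the law of $J$. We bound in turn $\alpha_1$, the optimal value, and the learner's pay-off.

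\emph{The mixing coefficient.} Let $\mathcal H$ be the $L_2$ space of $L-\ell$ independent copies of $J$. For a word $c=(c_k)_{\ell<k\le L}$, define $\psi_c\in\mathcal H$ by
\[
\psi_c(j_{\ell+1},\dots,j_L):=\prod_{k=\ell+1}^Lf(c_k,j_k)-1.
\]
For $\Gamma\in\mathcal H$, the number $\ip{\Gamma}{\psi_c}_{\mathcal H}$ is the change in the mean of $\Gamma$ when its arguments are drawn conditionally on $c$. Each factor $f(c_k,\cdot)$ has mean $1$ and variance at most $\delta^2$, so $\norm{\psi_c}_{\mathcal H}^2\le e^{\delta^2L}$. Let
\[
\widehat\Sigma:=\frac1M\sum_{s=1}^M\psi_{c(s)}\otimes\psi_{c(s)},\qquad\Sigma:=\E\widehat\Sigma.
\]
By \eqref{eq:tensor}, $\E\ip{\Gamma}{\psi_{c(1)}}_{\mathcal H}^2\le\varrho^2\norm\Gamma_{\mathcal H}^2$ for every fixed $\Gamma$, that is, $\norm\Sigma_{\rm op}\le\varrho^2$. The words $c(s)$ are independent, so in the Hilbert--Schmidt norm
\[
\E\norm{\widehat\Sigma-\Sigma}_{\rm HS}^2\le e^{2\delta^2L}/M\le e^{-\delta^2L}.
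\]
Call the tables \emph{good} if $\norm{\widehat\Sigma}_{\rm op}\le\varrho^2+1/L$. By Markov's inequality, they are good with probability $1-o(1)$.

Fix good tables. Let $\U$ be generated by the resets, seeds and parameters up to time $t$, and let $g$ be a function of $(\theta_u)_{u>t}$ with $|g|\le1$. On $\{A_t=a\}$ with $a>\ell$, integrate out of $g$ the later resets, the later episodes, and the terms of the current body beyond position $L$. The result is a function $\Gamma_a$ of the variables $J_k$, $a<k\le L$. It is bounded by $1$ and does not depend on the current seed. We regard it as an element of $\mathcal H$, which is constant if $a\ge L$.

The mean of $\Gamma_a$ under the product law is the expectation of $g$ when the parameters are iid copies of $y_J$ until the next reset. Since resets are memoryless, this mean is a constant $c_0$ that does not depend on $a$. Hence
\[
\E(g\mid\U)=c_0+\ip{\Gamma_{A_t}}{\psi_{c(S_t)}}_{\mathcal H}\quad\text{on }\{A_t>\ell\}.
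\]
Let $W$ equal this inner product on $\{A_t>\ell\}$ and $0$ elsewhere, and let $W':=\E(g\mid\U)-c_0-W$. Since $S_t$ is uniform and independent of $A_t$, we have $\norm W_2^2\le\norm{\widehat\Sigma}_{\rm op}$. By \eqref{eq:age}, $\norm{W'}_1\le2r\ell$. Thus \eqref{eq:alpha} and \eqref{eq:split} give
\[
4\alpha_1\le\varrho+4\beta+o(1).
\]
Choose $\eps_0$ so small that $\beta<\eta\eps$. Then $\alpha_1\le\eps$ for all good tables once $n$ is large.

\emph{The optimal value.} Consider the policy that knows the tables and probes with probability $\eta$. In the other rounds it plays $x_{\widehat I_t}$, where $\widehat I_t:=c_{\widehat A_t}(\widehat S_t)$; before round $L$ it uses an arbitrary action instead. We average its pay-off in a round $t\ge L$ over the tables.

The event $\{A_t>L\}$ contributes $0$, since there $\theta_t$ is a fresh variable with mean $0$. The event $\{A_t\le\ell\}$ contributes at least $-r\ell$. On the remaining event, Proposition~\ref{prop:track} lets us replace the estimate by the true pair at a cost of at most $2LMe^{-4\delta^2L}=o(1)$. There $(c_{A_t}(S_t),\theta_t)$ has the law of $(I,y_J)$, so a probe earns $0$ on average and any other round earns $\Delta$. By \eqref{eq:age} and $e^{-1/\eta}\le\eta$, the expected pay-off is at least
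\[
(1-\eta)(1-r\ell-\eta)\Delta-r\ell-o(1)\ge(1-2\eta)\Delta-2\beta-o(1).
\]
Since $L=o(n)$, the average of $\nu_n/n$ over the tables is at least
\begin{equation}\label{eq:value}
4(1-\eta)(1-2\eta)D_0\eps-2\beta-o(1).
\end{equation}

\emph{The learner.} At most $n$ episodes meet the first $n$ rounds, and their seeds are distinct except with probability at most $n^2/M=o(1)$. Condition on the resets and on distinct values of these seeds. No table entry is then used twice. After averaging over the tables, $\theta_1,\dots,\theta_n$ are therefore independent with mean $0$. So every learner, even with full information, earns $o(n)$ on average.

The regret never exceeds $2n$, so tables that are not good contribute at most $o(n)$ to its average. Hence for every learner some good tables give a regret per round of at least \eqref{eq:value}. As $\beta=O(\eps^2)$, this exceeds $4D'\eps$ when $\eps_0$ is small and $n$ is large.
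\end{proof}

The lower bound uses the mean of $Y_t$ only when the pay-off is $\pm1$. By taking signs of the observations, it also holds under additive Gaussian noise of any fixed variance.

Our last result concerns large advantages. With real-valued pay-offs, Theorem~\ref{thm:norms}(iii) gives an advantage of constant order for any $\eps>0$, provided there are enough arms. The construction above does not reach this regime, because its headers would fill a constant fraction of the time. We therefore hide a long winning run of one arm among similar runs that occur by chance in the other arms. Note that for pay-offs in $\{-1,1\}$, the noisy game with $\lambda=1$ is the original game.

\begin{theorem}\label{thm:binary}
For every $\lambda\in(0,1]$ there is a constant $C$ with the following property. For every $\delta\in(0,1/2]$ there are $d\le\exp(C\log^2(1/\delta))$ and a stationary, exponentially $\varphi$-mixing process in $\{-1,1\}^d$ with $\alpha_1\le\delta$ such that, in the noisy game with $d$ arms,
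\[
\widetilde\nu_n/n\le-1+\delta,\qquad\liminf_{n\to\infty}\nu_n/n\ge1-\delta.
\]
\end{theorem}
\begin{proof}
By rescaling $\delta$, it suffices to consider sufficiently small $\delta$ and to prove the three bounds with $O(\delta)$ in place of $\delta$.

\emph{A weakly dependent sequence with long runs.} Let $b\ge2$ be the least integer with $\pi b2^{-b}\le\delta$, so that $b=O(\log(1/\delta))$. Put
\[
T(0):=1,\qquad T(u):=\delta^2u^{-b}\ \ (u\ge1),\qquad p(u):=T(u)-T(u+1)>0.
\]
Let $(\xi_t,~t\in\mathbb Z)$ be the stationary renewal sequence of signs in which the numbers of plus signs between successive minus signs are iid with law $p$. With $m:=\sum_{u\ge0}T(u)\le1+2\delta^2$, we have $P(\xi_t=1)=1-1/m\le2\delta^2$. Let $U\ge0$ be the number of consecutive plus signs ending at time $t$, and $V\ge0$ the number starting at time $t+1$. Then
\[
P(U=u,V=v)=p(u+v)/m,\qquad P(U=u)=P(V=u)=T(u)/m.
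\]
The future depends on the past only through $U$, and it starts afresh at its first minus sign.

The maximal correlation $\rho(U,V)$ is the second singular value of the operator on $\ell_2$ with entries $B_{uv}:=p(u+v)/\sqrt{T(u)T(v)}$. It is therefore at most the distance from $B$ to any operator of rank one. In particular, it is at most the norm of $B$ with the entry $B_{00}$ set to zero. The rest of row $0$ has squared norm
\[
\sum_{v\ge1}p(v)^2/T(v)\le\sum_{v\ge1}p(v)=\delta^2,
\]
and the same holds for column $0$. For $u,v\ge1$, the mean value theorem and $2\sqrt{uv}\le u+v$ give
\[
0\le B_{uv}\le\frac{b\,(uv)^{b/2}}{(u+v)^{b+1}}\le\frac{b2^{-b}}{u+v}.
\]
By Hilbert's inequality, the matrix $(1/(u+v))_{u,v\ge1}$ has norm at most $\pi$. Hence
\begin{equation}\label{eq:renewal}
\rho(U,V)\le2\delta+\pi b2^{-b}\le3\delta.
\end{equation}

\emph{The process.} Take $x^\circ=e_1$, $y^\circ=(1,\dots,1)$, $\eta=\delta$ and
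\[
L:=\lceil\delta^{-4}\rceil,\quad d=M:=\lceil\delta^{-4}(L+1)^{b+1}\rceil,\quad r:=\frac{\log(1/\delta)}L,\quad\ell:=\Big\lceil\frac{8\log(Ld/\delta)}{\delta^2\lambda^2}\Big\rceil.
\]
Then $\log d=O(\log^2(1/\delta))$ and $e^{-rL}=\delta$. For small $\delta$ we also have $\ell<L$ and $r\ell\le\delta$.

Give each episode $d$ independent copies $\xi^1,\dots,\xi^d$ of the renewal sequence, independent of its seed $s$. In the body, arm $k\ne s$ follows $\xi^k$. Arm $s$ pays $+1$ at positions $\ell+1,\dots,L$ and $-1$ at position $L+1$, and then continues as a fresh renewal sequence. The copy $\xi^s$ is used only in the analysis.

A fixed arm pays $+1$ with probability at most $r\ell+1/d+2\delta^2=O(\delta)$, which gives the bound on $\widetilde\nu_n$. Consider the policy that probes with probability $\delta$ and otherwise plays arm $\widehat S_t$. The error probability in Proposition~\ref{prop:track} is at most $\delta$ on average over $w$. For a fixed $w$ it does not depend on $t\ge L$, by stationarity. Fix a table $w$ for which it is at most $\delta$. By \eqref{eq:age}, the policy earns $+1$ with probability at least $1-4\delta$ in every round $t\ge L$. This gives the bound on $\nu_n$.

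\emph{The mixing coefficient.} Let $\U$ be generated by the resets, seeds, parameters and copies $\xi^k$ up to time $t$. Let $\mathbf U=(U_k)$ and $\mathbf V=(V_k)$ be the run lengths at time $t$ of the $d$ copies of the current episode. They are independent of $(A_t,S_t)$. Let $g$ be a function of $(\theta_u)_{u>t}$ with $|g|\le1$.

Define $\Gamma(v_1,\dots,v_d)$ as the expectation of $g$ when, from time $t+1$ until the next reset, the arms follow independent renewal sequences, with arm $k$ beginning with exactly $v_k$ plus signs. Put
\[
\bar\Gamma:=\E(\Gamma(\mathbf V)\mid\mathbf U),\qquad\Gamma_k(v):=\E(\Gamma(\mathbf V)\mid\mathbf U,V_k=v).
\]
By \eqref{eq:tensor} and \eqref{eq:renewal}, $\norm{\bar\Gamma-\E\bar\Gamma}_2\le3\delta$. By construction,
\begin{equation}\label{eq:planted}
\E(g\mid\U)=\Gamma_{S_t}(L-A_t)\quad\text{on }\{\ell<A_t\le L\}.
\end{equation}
Given $\mathbf U$, the variables $V_k$ are independent. The variables $\Gamma_k(V_k)-\bar\Gamma$ are then projections of $\Gamma(\mathbf V)$ onto mutually orthogonal subspaces, so
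\[
\sum_{k=1}^d\E\big((\Gamma_k(V_k)-\bar\Gamma)^2\mid\mathbf U\big)\le1.
\]
For $0\le v\le L$ we have $P(V_k=v\mid U_k=0)=p(v)\ge\delta^2(L+1)^{-b-1}$. Consequently, for each such $v$,
\begin{equation}\label{eq:bessel}
\frac1d\sum_{k:\,U_k=0}(\Gamma_k(v)-\bar\Gamma)^2\le\frac1{d\,p(v)}\le\delta^2.
\end{equation}
Let $E:=\{\ell<A_t\le L,\ U_{S_t}=0\}$, so that $P(E^c)\le2\delta+2\delta^2\le3\delta$. The seed is uniform and independent of $(A_t,\mathbf U)$. By \eqref{eq:planted}, \eqref{eq:bessel} and the Cauchy--Schwarz inequality, the integral of $|\E(g\mid\U)-\bar\Gamma|$ over $E$ is at most $\delta$. Its integral over $E^c$ is at most $6\delta$. Applying \eqref{eq:split} with $W=\bar\Gamma-\E\bar\Gamma$ and $W'=\E(g\mid\U)-\bar\Gamma$ gives $4\alpha_1\le3\delta+14\delta$, as required.
\end{proof}

\section{\sc Outlook}
We have shown that, under a bound on the first mixing coefficient, competing with the best fixed action is minimax optimal with respect to $\nu_n$, up to a sublinear term. On the Euclidean ball the optimal constants are $2$ for $\varphi_1$ and $4K_G(d)$ for $\alpha_1$. Our regret bounds are worst-case statements: the number of states in Theorem~\ref{thm:minimax} and the mixing time in Theorem~\ref{thm:noise} grow with the horizon. They do not exclude sublinear regret on each fixed process.

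Three questions remain. For $d\ge3$, we have determined $G_\alpha$ on the Euclidean ball exactly only to first order in $\eps$. In the noisy game on this ball, Theorem~\ref{thm:noise} places the optimal constant between $4$ and $4K_G$, and we do not know whether noise makes it smaller than $4K_G(d)$. Finally, with real-valued pay-offs, order $\alpha_1^{-2}$ arms are necessary and sufficient for a constant advantage, whereas Theorem~\ref{thm:binary} uses a quasi-polynomial number. It would be interesting to know whether binary pay-offs require more than polynomially many arms.

\end{document}
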